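# The RLT/SDP Hierarchy over Simplices Converges at a Rate Governed by the Number of Concave Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** *We quantify the value of the linear matrix inequality (LMI) in higher-level relaxations of the Reformulation-Linearization Technique (RLT) over simplices. Consider the maximization of a convex quadratic function minus $\|Px\|^2$, where $P$ has $r$ rows and maps the simplex to a set of diameter $D$. Without the LMI, the worst-case gap at level $\ell$ is of order $D^2/\ell$. We prove that with the LMI it is $\mathcal O(D^2\min\{1/\ell,\ r\ln^2(r+1)/\ell^2\})$, independently of the dimension and of the convex part. For all $r\ge2$ and $\ell\ge2$, this is tight up to a factor $\mathcal O(\ln^2(r+1))$. The upper bound follows from a rounding theorem: each solution of the relaxation is dominated, in the semidefinite order, by a genuine moment matrix that nearly agrees with it in $r$ prescribed directions. The theorem also covers non-quadratic objectives whose liftings are monotone up to $r$ directions, for which it bounds the gap to the exact moment relaxation.*

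**Keywords** Reformulation-Linearization Technique · Standard Quadratic Optimization · Semidefinite Optimization · Convergence Rates

## 1 Introduction

We consider convex relaxations of the problem

$$\sup_x\ f(x)+g(x)\qquad\text{s.t.}\qquad x\in\Delta=\{x\in\mathbb R^n_+:\mathbf 1^\top x=1\},\tag{1}$$

where $g$ is concave but $f$ need not be. The case $f(x)=x^\top Qx$, $g=0$ is the standard quadratic optimization problem, which includes the maximum clique problem and copositivity testing.

The Reformulation-Linearization Technique (RLT) multiplies $\ell$ constraints at a time and replaces the resulting monomials with new variables [19]. In particular, a matrix $X$ stands in for $xx^\top$. The linear matrix inequality (LMI) $X\succeq xx^\top$ is a common strengthening [2, 18]. Multiplying the LMI with $\ell-2$ constraints as well gives what we call the *RLT/SDP hierarchy*. Over the simplex, this is the hierarchy of Peña, Vera and Zuluaga [16], see also [10]. Since LMIs are expensive, it matters how much they contribute.

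Selvi, den Hertog and Wiesemann [17] identify a case in which they contribute nothing. If the lifted objective is monotone in $X$ with respect to the semidefinite order, then every feasible $X$ can be raised to $\operatorname{diag}(x)$, which is the moment matrix of a distribution on the vertices. This covers convex quadratic functions. It does not cover indefinite ones, and the experiments in [17, Appendix B.2] show that the relative quality of the relaxations then depends on the spectrum of $Q$.

Two types of convergence rates are known for a general $Q$. Bomze and de Klerk [4] prove a relative error of $\mathcal O(1/\ell)$ that is independent of $n$, see also [14]. This rate holds without the LMI and thus does not explain its benefit. Fang and Fawzi [11] prove the rate $\mathcal O(n^2/\ell^2)$ on the sphere, which transfers to Parrilo's hierarchy [15]. Slot [20] proves a quadratic rate for Schmüdgen certificates on the simplex, again with a constant that grows with $n$. Both results use sums of squares whose degree grows with $\ell$. Conditions under which the lowest level is exact can be found in [3, 12].

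In this paper, we show that the rate is governed by the number $r$ of directions in which monotonicity fails. Suppose that $f(x)$ is a convex quadratic function minus $\|Px\|^2$, that $g=0$, and that $P\in\mathbb R^{r\times n}$ is scaled so that $P\Delta$ has diameter at most one. For all $r\ge2$ and $\ell\ge2$, the worst-case gap of level-$\ell$ RLT/SDP over all such instances, in all dimensions, lies between

$$c\,\min\Big\{\frac1\ell,\frac r{\ell^2}\Big\}\qquad\text{and}\qquad C\,\min\Big\{\frac1\ell,\frac{r\ln^2(r+1)}{\ell^2}\Big\}$$

for universal constants $c,C>0$. Without the LMI, the worst-case gap is $\Theta(1/\ell)$. The LMI therefore squares the rate for every fixed $r\ge2$, whereas it gains at most a constant factor in the worst case when $r\ge\ell$.

To our knowledge, this is the first quadratic rate for the RLT/SDP hierarchy, even in a fixed dimension. The hierarchy uses only squares of linear functions, so the upper bound also holds for the hierarchies of Parrilo and Schmüdgen. Relative to the range of the objective, we obtain the error $\mathcal O(r^{3/2}\ln^2(r+1)/\ell^2)$, where $r$ is the number of negative eigenvalues of $Q$ on $\mathbf 1^\perp$. This is of smaller order than $n^2/\ell^2$ even for $r=n-1$.

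Our results describe the strength of a generic relaxation that does not know $P$. They do not give a new tractable class, since for fixed $r$ the quadratic problem can be solved by enumerating the faces of dimension at most $r$. Our constants are large, and we have not tried to optimize them.

Section 2 proves the rounding theorem and the upper bounds, and Section 3 proves the lower bounds. Appendix A treats concave parts of approximately low rank, general polytopes and nonlinear constraints.

*Notation.* We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a matrix $P$ with columns $p_1,\dots,p_n$, we set $D(P)=\max_{i,j}\|p_i-p_j\|$. For a random scalar or vector $Z$, we set $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Finally, $\operatorname{range}(f)=\max_\Delta f-\min_\Delta f$ and

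$$\varepsilon(r,\ell)=\min\{1/\ell,\ r\ln^2(r+1)/\ell^2\}.$$

## 2 The RLT and RLT/SDP Hierarchies over Simplices

Fix a level $\ell\ge2$. Since $\mathbf 1^\top x=1$, it suffices to linearize the monomials $x_{i_1}\cdots x_{i_\ell}$. This yields a symmetric tensor $T$ and the RLT constraints

$$T\ge0,\qquad\sum_{i_1,\dots,i_\ell}T_{i_1\dots i_\ell}=1,\qquad X_{ij}=\sum_{i_3,\dots,i_\ell}T_{iji_3\dots i_\ell},\qquad x=X\mathbf 1.\tag{2}$$

RLT/SDP additionally imposes the LMIs

$$\big(T_{iji_3\dots i_\ell}\big)_{i,j=1}^n\succeq0\qquad\forall i_3,\dots,i_\ell.\tag{3}$$

Let $\mathcal R_\ell$ be the set of pairs $(X,x)$ that satisfy (2) for some $T$, and let $\mathcal S_\ell$ be the corresponding set for (2) and (3). If $X\mathbf 1=x$ and $\mathbf 1^\top x=1$, then $X\succeq0$ is equivalent to $X\succeq xx^\top$ by the Cauchy–Schwarz inequality. Thus $\mathcal R_2$ and $\mathcal S_2$ are the feasible regions studied in [17]. The exact moment set

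$$\mathcal M=\{(\mathbb E[yy^\top],\mathbb E[y]):y\text{ is a random vector in }\Delta\}$$

is contained in every $\mathcal S_\ell$, as the choice $T=\mathbb E[y^{\otimes\ell}]$ shows.

A *lifting* of $f$ is a concave function $f'$ with $f'(xx^\top,x)=f(x)$ on $\Delta$. We denote the suprema of $f'(X,x)+g(x)$ over $\mathcal S_\ell$ and $\mathcal M$ by $v_\ell$ and $v_\infty$, respectively. For $f(x)=x^\top Qx$ we always use the linear lifting $\langle Q,X\rangle$. If in addition $g$ is affine, then $v_\infty$ is the optimal value of (1).

We now relax the monotone liftings of [17].

**Definition 1** Let $P\in\mathbb R^{r\times n}$. A lifting $f'$ is *$P$-monotone* if

$$f'(X',x)\ \ge\ f'(X,x)-\operatorname{tr}\big(P(X'-X)P^\top\big)$$

whenever $x\in\Delta$, $X'\succeq X$ and $X'\mathbf 1=X\mathbf 1=x$.

Monotone liftings satisfy this condition with $P=0$. In general, raising $X$ can incur a loss, but only along the rows of $P$. We say that $x^\top Qx$ has *$r$ concave directions* if its restriction to $\mathbf 1^\perp$ has $r$ negative eigenvalues.

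**Proposition 1** *The following functions have $P$-monotone liftings:*

1. *$f(x)=f_0(x)-\|Px\|^2$, where $f_0$ has a monotone lifting. By [17, Corollary 1], $f_0$ may be a convex quadratic function, a Euclidean norm or the negative entropy.*
2. *$f(x)=x^\top Qx$ with $r\ge1$ concave directions, for some $P\in\mathbb R^{r\times n}$ with $D(P)^2\le12\sqrt r\operatorname{range}(f)$.*

*Proof* For the first statement, subtract $\operatorname{tr}(PXP^\top)$ from a monotone lifting of $f_0$.

For the second statement, note that $Q_{ij}=2f(\frac{e_i+e_j}2)-\frac12(f(e_i)+f(e_j))$. All entries of $Q$ thus lie in an interval of length $3\operatorname{range}(f)$. Hence $|d^\top Qd'|\le6\operatorname{range}(f)$ for all $d,d'$ in $\mathcal D=\{e_i-e_j:i<j\}$.

We work with operators on $\mathbf 1^\perp$, and we let $B$ represent $-Q$ there. For a probability vector $\mu$ on $\mathcal D$, set

$$M_\mu=\frac12\sum_{d\in\mathcal D}\big(\mu_d+|\mathcal D|^{-1}\big)dd^\top\succ0.$$

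Minimize $\max_\mu\langle G,M_\mu\rangle$ subject to $G\succeq0$ and $G\succeq B$. The objective is coercive, and the minimax theorem provides a saddle point $(G,\mu)$. Write $M=M_\mu$ and $\tilde B=M^{1/2}BM^{1/2}$.

The operator $\tilde G=M^{1/2}GM^{1/2}$ has the least trace subject to $\tilde G\succeq0$ and $\tilde G\succeq\tilde B$. In an eigenbasis of $\tilde B$, its diagonal must therefore equal that of the positive part $\tilde B_+$. Each diagonal entry then vanishes in one of the positive semidefinite matrices $\tilde G$ and $\tilde G-\tilde B$, which forces $\tilde G=\tilde B_+$. Hence $G$ has rank $r$, and

$$\tfrac12\max_{d\in\mathcal D}d^\top Gd\le\langle G,M\rangle=\operatorname{tr}\tilde B_+\le\sqrt{r\operatorname{tr}(BMBM)}\le6\sqrt r\operatorname{range}(f).$$

Write $G=P^\top P$. Since $Q+P^\top P$ is positive semidefinite on $\mathbf 1^\perp$, the linear lifting is $P$-monotone. □

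Our main result needs two lemmas. The first is the classical sampling argument behind the rate $1/\ell$, see [4, 8].

**Lemma 1** *For every $(X,x)\in\mathcal R_\ell$ there is $(Y,x)\in\mathcal M$ with $Y\succeq X$ and $\operatorname{tr}(P(Y-X)P^\top)\le D(P)^2/(2\ell)$ for all matrices $P$ with $n$ columns.*

*Proof* Draw $(i_1,\dots,i_\ell)$ from the distribution $T$ and set $y=\frac1\ell\sum_ae_{i_a}$. Then $\mathbb E[y]=x$ and $\mathbb E[yy^\top]=X+(\operatorname{diag}(x)-X)/\ell$. Both claims follow from

$$\operatorname{diag}(x)-X=\frac12\sum_{i,j}X_{ij}(e_i-e_j)(e_i-e_j)^\top.\qquad\square\tag{4}$$

The second lemma uses truncated Gaussian vectors, which are familiar from proofs of Grothendieck-type inequalities [1, 5].

**Lemma 2** *Let $w$ be a random vector with $\mathbb E[w_k^2]\le1/16$ for all $k$, and let $q\ge1$ be an integer. There is a random vector $w'$ with entries in $[-1,1]$ such that $\mathbb E[w']=\mathbb E[w]$ and $\mathbb E[w'w'^\top]=\mathbb E[ww^\top]+\Theta$, where $\Theta\succeq0$ and $\sqrt{\Theta_{kk}}\le(16q\,\mathbb E[w_k^2])^q$.*

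*Proof* Let $\gamma$ be a centered Gaussian vector with the covariance matrix of $w$. Let $\psi$ be the projection onto $[-\frac12,\frac12]$, and set $\pi_k=\mathbb P[|\gamma_k|\le\frac12]\ge\frac34$. Define $w'_k=\mathbb E[w_k]+\psi(\gamma_k)/\pi_k$. Then $|w'_k|\le\frac14+\frac23<1$, and $\mathbb E[w']=\mathbb E[w]$ since $\psi$ is odd.

Gaussian integration by parts gives $\mathbb E[\psi(\gamma_k)\gamma_j]=\pi_k\mathbb E[\gamma_k\gamma_j]$. The residuals $\eta_k=\psi(\gamma_k)/\pi_k-\gamma_k$ are thus uncorrelated with $\gamma$, and $\Theta=\mathbb E[\eta\eta^\top]\succeq0$.

Since $\eta_k$ differs from $(\psi(\gamma_k)-\gamma_k)/\pi_k$ by a multiple of $\gamma_k$, we have $\|\eta_k\|_{L^2}\le\frac43\|\psi(\gamma_k)-\gamma_k\|_{L^2}$. The bound now follows from $|\psi(t)-t|\le\frac12(2t)^{2q}$ and $\mathbb E[\gamma_k^{4q}]\le(4q\,\mathbb E[\gamma_k^2])^{2q}$. □

We can now state our main result.

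**Theorem 1** *There is a universal constant $C$ with the following property. For all $n,r\ge1$, $\ell\ge2$, $P\in\mathbb R^{r\times n}$ and $(X,x)\in\mathcal S_\ell$, there is $(Y,x)\in\mathcal M$ such that $Y\succeq X$ and*

$$\operatorname{tr}\big(P(Y-X)P^\top\big)\le C\,\varepsilon(r,\ell)\,D(P)^2.\tag{5}$$

*Moreover, every matrix $P'$ with $n$ columns satisfies*

$$\operatorname{tr}\big(P'(Y-X)P'^\top\big)\le C\,D(P')^2/\ell.\tag{6}$$

The loss in Lemma 1 is sampling noise. We cancel it along the rows of $P$ by reweighting the sample, as calibration estimators do in survey sampling [7]. Each half of the sample corrects the noise of the other half, which avoids bias in the manner of cross-fitting [6]. The LMIs supply a substitute for the population mean that calibration requires. The main difficulty is to make the weights non-negative while keeping the relations $\mathbb E[y]=x$ and $Y\succeq X$ exact. This exactness is what removes the convex part from our bounds.

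*Proof* Lemma 1 suffices if $\ell<8$, if $r\ln^2(r+1)\ge\ell$, or if $D(P)=0$. We exclude these cases and scale $P$ so that $D(P)=1$. Set

$$m=\lfloor(\ell-2)/6\rfloor\ge\ell/13,\qquad q=\lceil\log_2(r+1)\rceil,\qquad\lambda=2^{17}q^2.$$

**Step 1: A substitute for the population mean.** Draw $(i_1,\dots,i_\ell)$ from $T$, and call $\omega=(i_1,\dots,i_{6m})$ the sample. By (3), the conditional distribution of $(i_{6m+1},i_{6m+2})$ given $\omega$ is a positive semidefinite matrix $X^\omega$. With $x^\omega=X^\omega\mathbf 1$, we thus have $X^\omega\succeq x^\omega x^{\omega\top}$. Given $\omega$, let $\xi$ be Gaussian with mean $x^\omega$ and second moment matrix $X^\omega$. This is our only use of (3).

The vector $\xi$ may have negative entries, but $\mathbf 1^\top\xi=1$ almost surely, $\mathbb E[\xi]=x$ and $\mathbb E[\xi\xi^\top]=X$. If $Z$ is a function of $\omega$ that does not depend on position $a\le6m$, then the symmetry of $T$ gives

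$$\mathbb E[Ze_{i_a}\xi^\top]=\mathbb E[Ze_{i_a}e_{i_{6m+1}}^\top]=\mathbb E[Ze_{i_{6m+2}}e_{i_{6m+1}}^\top]=\mathbb E[Z\xi\xi^\top].\tag{7}$$

Divide the $6m$ positions into $m$ groups of six, and divide each group into three ordered pairs of types A, B and C. Let $N_A$ be the sum of the vectors $e_{i_a}$ over the $2m$ positions of type A, and define $N_B$ and $N_C$ likewise. Let $\mathcal F$ be the $\sigma$-field generated by the positions of types A and B.

Given $\mathcal F$, any two positions of type C have the joint distribution $\mathbb E[\xi\xi^\top|\mathcal F]$. Hence $\mathbb E[N_C|\mathcal F]=2m\,\mathbb E[\xi|\mathcal F]$, and (4) implies $\mathbb E[N_CN_C^\top|\mathcal F]\succeq4m^2\,\mathbb E[\xi\xi^\top|\mathcal F]$. Every convex quadratic function $\varphi$ with $\mathcal F$-measurable coefficients therefore satisfies

$$\mathbb E[\varphi(2m\xi)\,|\,\mathcal F]\le\mathbb E[\varphi(N_C)\,|\,\mathcal F].\tag{8}$$

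**Step 2: Ideal weights.** Let $\mathcal A$ and $\mathcal B$ be the sets of pairs of types A and B. If the pair $k\in\mathcal A\cup\mathcal B$ holds the indices $(i,j)$, we set $d_k=e_i-e_j$ and $u_k=Pd_k$, so that $\|u_k\|\le1$. For $w\in\mathbb R^{\mathcal A\cup\mathcal B}$, define

$$y(w)=\frac1{4m}\Big(N_A+N_B+\sum_kw_kd_k\Big).$$

This map is affine with $\mathcal F$-measurable coefficients, and $y(w)\in\Delta$ if all $|w_k|\le1$. For $k\in\mathcal A$, set

$$H_A=\lambda I+\sum_{j\in\mathcal A}u_ju_j^\top,\qquad z_k=u_k^\top H_A^{-1}P(2m\xi-N_B),\qquad\hat z_k=u_k^\top H_A^{-1}P(N_C-N_B).$$

For $k\in\mathcal B$, exchange the roles of A and B. Substitution gives

$$4mP(y(z)-\xi)=-\lambda H_A^{-1}P(2m\xi-N_B)-\lambda H_B^{-1}P(2m\xi-N_A).\tag{9}$$

**Step 3: Moment estimates.** Let $\mathcal N$ be the $\sigma$-field generated by the multisets of indices in the $m$ groups. Given $\mathcal N$, the groups are ordered independently and uniformly at random. Let $V$ be the sum of $(p_{i_a}-p_{i_b})(p_{i_a}-p_{i_b})^\top$ over all groups and all 15 unordered pairs $\{a,b\}$ of positions in a group. Then $V$ is $\mathcal N$-measurable, and $\mathbb E[\sum_{k\in\mathcal A}u_ku_k^\top|\mathcal N]=V/15$. Let $\kappa$ be the least number $\kappa\ge1$ with $V\preceq\kappa H_A$.

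We use the matrix Chernoff bound [21, Theorem 1.1]: if independent $r\times r$ matrices satisfy $0\preceq Z_k\preceq RI$ and $\sum_k\mathbb E[Z_k]=I$, then $\sum_kZ_k\succeq I/2$ with probability at least $1-re^{-1/(8R)}$.

For an integer $j\ge1$, set $W=V/15+j\lambda I$. Conditionally on $\mathcal N$, apply the bound with $R=1/(j\lambda)$ to the matrices $W^{-1/2}u_ku_k^\top W^{-1/2}$, $k\in\mathcal A$, together with $j\lambda$ copies of $W^{-1}$. On the resulting event, we have $jH_A\succeq W/2\succeq V/30$. Thus $\mathbb P[\kappa>30j\,|\,\mathcal N]\le re^{-j\lambda/8}$. Since $r(j+1)^{2q}\le8^{jq}$ and $8^qe^{-\lambda/8}\le\frac12$, it follows that

$$\mathbb E[\kappa^{2q}|\mathcal N]\le30^{2q}\Big(1+\sum_{j\ge1}r(j+1)^{2q}e^{-j\lambda/8}\Big)\le60^{2q},\qquad\mathbb E[\kappa|\mathcal N]\le60.\tag{10}$$

Let $\mathcal G\supseteq\mathcal N$ reveal all pairs of type A and, in each group, the other two pairs without their types. Given $\mathcal G$, the vector $\delta=P(N_C-N_B)$ is distributed as $\sum_{j=1}^m\epsilon_j\delta_j$ with independent uniform signs $\epsilon_j$. Here $\delta_j=p+p'-\bar p-\bar p'$, where $(p,p')$ and $(\bar p,\bar p')$ are the columns of $P$ indexed by those two pairs in group $j$.

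The vector $\delta_j$ is half the sum of the four differences between a member of $(p,p')$ and a member of $(\bar p,\bar p')$. By Cauchy–Schwarz, $\delta_j\delta_j^\top$ is at most the sum of their outer products. Hence

$$\mathbb E[\delta\delta^\top|\mathcal G]=\sum_j\delta_j\delta_j^\top\preceq V\preceq\kappa H_A.\tag{11}$$

The matrix $\Gamma=(u_j^\top H_A^{-1}u_k)_{j,k\in\mathcal A}$ satisfies $0\preceq\Gamma\preceq I$, $\Gamma_{kk}\le1/\lambda$ and $\operatorname{tr}\Gamma\le r$. By (11), the second moment matrix of $(\hat z_k)_{k\in\mathcal A}$ given $\mathcal G$ is at most $\kappa\Gamma$. Together with (10), this shows for all $k\in\mathcal A$ and all $P'$ with $D(P')\le1$ that

$$\mathbb E[\delta^\top H_A^{-1}\delta]\le60r,\qquad\mathbb E\Big\|\sum_{j\in\mathcal A}\hat z_jP'd_j\Big\|^2\le60m,\qquad\mathbb E[\hat z_k^2|\mathcal N]\le\frac{60}\lambda.\tag{12}$$

Khintchine's inequality gives $\mathbb E[\hat z_k^{4q}|\mathcal G]^{1/2}\le(4q\kappa\Gamma_{kk})^q$, and $\sum_k\Gamma_{kk}^q\le r\lambda^{1-q}$. All of these estimates remain valid if A and B are exchanged. Minkowski's conditional inequality and (10) therefore show that

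$$\Phi=\sum_{k\in\mathcal A\cup\mathcal B}\hat z_k^{2q}\qquad\text{satisfies}\qquad\|\Phi\|_{L^2}\le2r\lambda\,(240q/\lambda)^q.\tag{13}$$

**Step 4: Removing large weights without bias.** Set $\sigma_k=\mathbb E[z_k^2|\mathcal F]^{1/2}$, and let $s_k$ be the indicator of the event $\sigma_k>1/8$. Let $\mathcal N_k$ be generated by $\mathcal N$ and the two indices in pair $k$. Define

$$c_k=\mathbb E[s_k\hat z_k\,|\,\mathcal N_k],\qquad w_k=(1-s_k)z_k+c_k.$$

Given $\mathcal N$, each possible value of pair $k$ has probability at least $1/30$. Hence

$$\mathbb E[Z|\mathcal N_k]\le30\,\mathbb E[Z|\mathcal N]\qquad\text{for all }Z\ge0.\tag{14}$$

By (12) and (14), we always have $c_k^2\le1800/\lambda\le1/64$. Consequently, $\mathbb E[w_k^2|\mathcal F]\le1/16$.

We claim that

$$\mathbb E[(y(w)-\xi)\xi^\top]=0.\tag{15}$$

To see this, write

$$4m(y(w)-\xi)=(N_A+N_B-4m\xi)+\sum_kz_kd_k+\sum_ks_k(\hat z_k-z_k)d_k+\sum_k(c_k-s_k\hat z_k)d_k.$$

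Each of the four terms has zero expectation after multiplication with $\xi^\top$:

- For the first term, use (7) with $Z=1$.
- For $k\in\mathcal A$, the vector $z_kd_k$ is a matrix that depends only on positions of type A, applied to $2m\xi-N_B$. Use (7) at the positions of type B. The case $k\in\mathcal B$ is symmetric.
- The third term is an $\mathcal F$-measurable matrix applied to $N_C-2m\xi$. Use (7) at the positions of type C.
- The fourth term is a function of $\omega$, so we may replace $\xi$ with $x^\omega$. The vector $x^\omega$ is a symmetric function of $\omega$. Thus $d_kx^{\omega\top}$ is $\mathcal N_k$-measurable, and the definition of $c_k$ applies.

This proves (15). Multiplying (15) with $\mathbf 1$ also gives $\mathbb E[y(w)]=x$.

**Step 5: Rounding.** Apply Lemma 2 to $w$ conditionally on each of the finitely many atoms of $\mathcal F$. This gives a vector $w'$ and an $\mathcal F$-measurable matrix $\Theta\succeq0$. The random vector $y=y(w')$ lies in $\Delta$ and has mean $x$. By (15), its moment matrix $Y=\mathbb E[yy^\top]$ satisfies

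$$Y-X=\mathbb E\big[(y(w)-\xi)(y(w)-\xi)^\top\big]+\frac1{16m^2}\,\mathbb E\Big[\sum_{j,k}\Theta_{jk}d_jd_k^\top\Big]\succeq0.$$

For every $P'$ with $D(P')\le1$, the triangle inequality now yields

$$4m\sqrt{\operatorname{tr}(P'(Y-X)P'^\top)}\le\|4mP'(y(z)-\xi)\|_{L^2}+E_1+E_2+E_3,\tag{16}$$

where $E_1$, $E_2$ and $E_3$ are the $L^2$-norms of $\sum_ks_k|z_k|$, $\sum_k|c_k|$ and $\sum_k\sqrt{\Theta_{kk}}$, respectively.

**Step 6: Bounding the error.** By (8) and Jensen's inequality, $\sum_k\sigma_k^{2q}\le\mathbb E[\Phi|\mathcal F]$. Also, $s_k\le(8\sigma_k)^{2q-1}$. Minkowski's conditional inequality thus gives

$$E_1\le\Big\|\sum_ks_k\sigma_k\Big\|_{L^2}\le64^q\|\Phi\|_{L^2}.$$

Next, $s_k|\hat z_k|\le64^q(\sigma_k^{2q}+\hat z_k^{2q})$, and (14) gives $E_2\le60\cdot64^q\|\Phi\|_{L^2}$. Finally, Lemma 2 and (14) give

$$\sqrt{\Theta_{kk}}\le(64q)^q\big(\sigma_k^{2q}+\mathbb E[c_k^{2q}|\mathcal F]\big),\qquad\sum_kc_k^{2q}\le30\,\mathbb E[\Phi|\mathcal N],$$

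so that $E_3\le31(64q)^q\|\Phi\|_{L^2}$. By (13) and $r\le2^q$, we conclude that

$$E_1+E_2+E_3\le184\,r\lambda\,(15360q^2/\lambda)^q\le184\,r\lambda\,8^{-q}\le184\cdot2^{17}.$$

It remains to bound the first term on the right-hand side of (16). For $P'=P$, we combine (9) and $\lambda^2H_A^{-2}\preceq\lambda H_A^{-1}$ with (8) and (12). The term is then at most $2\sqrt{60\lambda r}$. Since $\lambda=\mathcal O(\ln^2(r+1))$ and $m\ge\ell/13$, this proves (5).

For a general $P'$, equation (7) shows that the vectors $e_{i_a}-\xi$ are uncorrelated and have the second moment matrix $\operatorname{diag}(x)-X$. By (4), we obtain $\|P'(N_A+N_B-4m\xi)\|_{L^2}\le\sqrt{2m}$. By (8) and (12), we also have $\|\sum_kz_kP'd_k\|_{L^2}\le2\sqrt{60m}$. This proves (6). □

For $P=0$, one can take $Y=\operatorname{diag}(x)$ in (5), which is the construction of [17]. For a general $P$, Theorem 1 yields the following convergence rate.

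**Corollary 1** *If the lifting $f'$ is $P$-monotone for some $P\in\mathbb R^{r\times n}$, then*

$$0\le v_\ell-v_\infty\le C\,\varepsilon(r,\ell)\,D(P)^2\qquad\forall\ell\ge2.$$

*If $f$ is quadratic and $g$ is affine, this bounds the gap to the optimal value of (1).*

*Proof* The first inequality holds since $\mathcal M\subseteq\mathcal S_\ell$. For $(X,x)\in\mathcal S_\ell$, take $Y$ from Theorem 1. Then $Y\mathbf 1=x$, and Definition 1 gives

$$f'(X,x)+g(x)\le f'(Y,x)+g(x)+\operatorname{tr}(P(Y-X)P^\top)\le v_\infty+C\varepsilon(r,\ell)D(P)^2.\qquad\square$$

For other $f$ and $g$, the value $v_\infty$ can exceed the optimal value of (1). It is the best bound that valid convex constraints on $(X,x)$ can achieve with the given lifting.

**Corollary 2** *If $f(x)=x^\top Qx$ has $r\ge1$ concave directions and $g=0$, then*

$$v_\ell-\max_\Delta f\le12C\,\frac{r^{3/2}\ln^2(r+1)}{\ell^2}\operatorname{range}(f)\qquad\forall\ell\ge2.$$

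*Proof* Combine Corollary 1 with the second statement of Proposition 1. □

## 3 Worst-Case Instances

Throughout this section, $g=0$. Without the LMIs, the rate of Lemma 1 is tight already for $r=1$, as a standard example shows. Let $f(x)=-(x_1-x_2)^2$, and let $T$ be the distribution of $\ell$ draws without replacement from $\lceil\ell/2\rceil$ copies of each of the indices 1 and 2. The lifted objective equals $1/(2\lceil\ell/2\rceil-1)\ge1/\ell$, whereas $\max_\Delta f=0$.

Our instances for RLT/SDP use the Horn form

$$h(z,t)=(s+t)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4t+tz_1),\qquad s=z_1+z_2+z_3+z_4,$$

which is non-negative on $\mathbb R^5_+$ [13]. Suitable diagonal scalings of this form are known to escape any fixed level of Parrilo's hierarchy [9]. We quantify this effect for RLT/SDP and show that the gaps of many copies add up.

**Lemma 3** *There are constants $b\ge1$ and $\alpha>0$ and a linear functional $L$ on $\mathbb R[z_1,\dots,z_4]$ with $L[1]=1$ such that, with $\bar z=(z,1)$:*

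1. *$L[\mu]>0$ and $L[\mu\bar z\bar z^\top]\succeq0$ for every monomial $\mu$;*
2. *$L[h(z,1)]=-2\alpha$;*
3. *$L[s^{k+1}]\le bL[s^k]$ for all $k\ge0$.*

*Proof* Let $A$ be the adjacency matrix of the 5-cycle, whose eigenvalues exceed $-5/3$. The matrix $X^\circ=I+\frac35A+\frac1{10}\mathbf 1\mathbf 1^\top$ is positive definite and has positive entries. Define $L_0$ by $L_0[\bar z\bar z^\top]=X^\circ$ and by $L_0[\mu]=0$ for monomials of degree at least 3. Then $L_0[h(z,1)]=5-6+\frac12=-\frac12$.

Let $\zeta$ be uniformly distributed on $[0,1]^4$. For $K\ge1$, set

$$L[\varphi]=L_0[\varphi]+\frac1{100K^2}\,\mathbb E[\varphi(K\zeta)].$$

Since $h(\zeta,1/K)\le25$, we have $L[h(z,1)]\le-\frac14$. Clearly $L[\mu]>0$ for all monomials.

If $\deg\mu\ne1$, both summands of $L[\mu\bar z\bar z^\top]$ are positive semidefinite. If $\mu=z_i$, then there are constants $C_1,c_1>0$, independent of $K$, such that all $a_0\in\mathbb R$ and $a\in\mathbb R^4$ satisfy

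$$L_0[z_i(a_0+a^\top z)^2]\ge-C_1\|a\|^2,\qquad\frac1{100K}\,\mathbb E[\zeta_i(a_0+Ka^\top\zeta)^2]\ge c_1K\|a\|^2.$$

The first inequality holds because $L_0[z_i]>0$. The second holds because $\mathbb E[\zeta_i(\zeta,1)(\zeta,1)^\top]\succ0$. Any $K\ge\max\{1,C_1/c_1\}$ thus gives the first property.

For large $b$, the third property holds for each summand of $L$. Indeed, $L_0[s^k]$ is positive for $k\le2$ and zero afterwards, and $s\le4K$ on the support of $K\zeta$. Dividing $L$ by $L[1]$ completes the proof. □

**Theorem 2** *There is a universal constant $c>0$ with the following property. For all $r\ge2$ and $\ell\ge2$, there is a quadratic form $f$ in $n\le2r+1$ variables with $\operatorname{range}(f)\le1$ whose linear lifting is $P$-monotone for some $P\in\mathbb R^{r\times n}$ with $D(P)^2\le8$, and for which*

$$v_\ell-\max_\Delta f\ge c\,\min\{1/\ell,\ r/\ell^2\}.$$

*Proof* Take $L$, $b$ and $\alpha$ from Lemma 3, and set

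$$\nu=\min\{\lfloor r/2\rfloor,\ell\},\qquad\theta=\min\{1/2,\ \alpha/(8b^2)\},\qquad a=b\ell/\theta\ge2\ell.$$

We use the variables $x=(x_0,z^1,\dots,z^\nu)$ with $z^j\in\mathbb R^4$, and we write $s_j=\mathbf 1^\top z^j$ and $t=x_0/a$. Define

$$f(x)=-\sum_{j=1}^\nu h(z^j,t).$$

On $\Delta$ we have $0\ge f\ge-(\nu t+\sum_js_j)^2\ge-1$.

Expanding the squares shows that

$$h(z,t)=(z_1-z_2+z_3-z_4)^2+(z_1+z_4-2t)^2-(z_1-z_4)^2-3t^2+2ts.$$

Let the rows of $P$ be the linear forms in the first two squares for $j=1,\dots,\nu$, padded with zero rows. Each column of $P$ has squared norm at most 2, so $D(P)^2\le8$. On the hyperplane $\mathbf 1^\top x=1$ we have $\sum_js_j=1-at$, and hence

$$f(x)+\|Px\|^2=\sum_j(z_1^j-z_4^j)^2+(3\nu+2a)t^2-2t.$$

The right-hand side is convex, so the linear lifting is $P$-monotone.

We next construct a feasible tensor. Let $\Lambda$ be the product of $\nu$ copies of $L$, one for each block $z^j$. With $\hat x=(a,z^1,\dots,z^\nu)$ and $S=a+\sum_js_j$, set

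$$T_{i_1\dots i_\ell}=\Lambda[\hat x_{i_1}\cdots\hat x_{i_\ell}]\,/\,\Lambda[S^\ell].$$

This tensor is symmetric and non-negative, and its entries sum to one. For any monomial $\mu$, the functional $\varphi\mapsto\Lambda[\mu\varphi]/\Lambda[\mu]$ is again a product over the blocks. The covariance matrix of $\hat x$ under this functional is therefore block diagonal, and its blocks are positive semidefinite by Lemma 3. Thus $T$ satisfies (3), and

$$v_\ell\ge-\sum_{j=1}^\nu\Lambda[h(z^j,1)S^{\ell-2}]\,/\,\Lambda[S^\ell].\tag{17}$$

Fix $j$ and set $M_k=\Lambda[(S-s_j)^k]$. Since $\Lambda$ is positive on monomials, we have $M_{k+1}\ge aM_k$. It follows that $\binom{\ell-2}kM_{\ell-2-k}\le(\ell/a)^kM_{\ell-2}$. Lemma 3 gives $L[s^k]\le b^k$ and $L[h(z,1)s^k]\le L[(1+s)^2s^k]\le4b^{k+2}$. Expanding $S^{\ell-2}$ in powers of $s_j$ therefore yields

$$\Lambda[h(z^j,1)S^{\ell-2}]\le M_{\ell-2}\Big(-2\alpha+4b^2\sum_{k\ge1}\theta^k\Big)\le-\alpha M_{\ell-2},\qquad\Lambda[S^{\ell-2}]\le2M_{\ell-2}.$$

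The third property in Lemma 3 also gives $\Lambda[S^{k+1}]\le(a+\nu b)\Lambda[S^k]\le2a\Lambda[S^k]$, so that $\Lambda[S^\ell]\le8a^2M_{\ell-2}$. By (17),

$$v_\ell\ge\frac{\nu\alpha}{8a^2}=\frac{\alpha\theta^2}{8b^2}\cdot\frac\nu{\ell^2}.$$

The theorem follows since $\nu\ge\min\{r,\ell\}/3$ and $\max_\Delta f\le0$. □

The instances in Theorem 2 have at most $r$ concave directions. For every fixed $r\ge2$, the worst-case gap over all dimensions is thus $\Theta(1/\ell^2)$, whether it is measured against $D(P)^2$ or against $\operatorname{range}(f)$. We do not know whether the factor $\ln^2(r+1)$ in Corollary 1 or the additional factor $\sqrt r$ in Corollary 2 is necessary. The lower bound is specific to RLT/SDP and is not claimed for the stronger sum-of-squares hierarchies.

## References

1. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* **35**(4), 787–803 (2006)
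2. Anstreicher, K.M.: Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Global Optim.* **43**, 471–484 (2009)
3. Blekherman, G., Dey, S.S., Dunbar, A., Kocuk, B.: Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970 (2026)
4. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* **24**(2), 163–185 (2002)
5. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: *Proceedings of FOCS*, pp. 54–60 (2004)
6. Chernozhukov, V., et al.: Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**(1), C1–C68 (2018)
7. Deville, J.-C., Särndal, C.-E.: Calibration estimators in survey sampling. *J. Am. Stat. Assoc.* **87**, 376–382 (1992)
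8. Diaconis, P., Freedman, D.: Finite exchangeable sequences. *Ann. Probab.* **8**(4), 745–764 (1980)
9. Dickinson, P.J.C., Dür, M., Gijben, L., Hildebrand, R.: Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.* **7**, 1669–1679 (2013)
10. Dong, H.: Symmetric tensor approximation hierarchies for the completely positive cone. *SIAM J. Optim.* **23**(3), 1850–1866 (2013)
11. Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* **190**, 331–360 (2021)
12. Gökmen, Y.G., Yıldırım, E.A.: On standard quadratic programs with exact and inexact doubly nonnegative relaxations. arXiv:2002.12659 (2020)
13. Hall, M., Newman, M.: Copositive and completely positive quadratic forms. *Proc. Camb. Philos. Soc.* **59**, 329–339 (1963)
14. Kirschner, F., de Klerk, E.: Convergence rates of RLT and Lasserre-type hierarchies for the generalized moment problem over the simplex and the sphere. *Optim. Lett.* **16**, 2191–2208 (2022)
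15. Parrilo, P.A.: *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*. Ph.D. thesis, Caltech (2000)
16. Peña, J., Vera, J., Zuluaga, L.F.: Computing the stability number of a graph via linear and semidefinite programming. *SIAM J. Optim.* **18**(1), 87–105 (2007)
17. Selvi, A., den Hertog, D., Wiesemann, W.: A reformulation-linearization technique for optimization over simplices. Manuscript, May 8 (2021)
18. Sherali, H.D., Fraticelli, B.M.: Enhancing RLT relaxations via a new class of semidefinite cuts. *J. Global Optim.* **22**, 233–261 (2002)
19. Sherali, H.D., Tuncbilek, C.H.: A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. *J. Global Optim.* **2**(1), 101–112 (1992)
20. Slot, L.: Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.* **32**(4), 2612–2635 (2022)
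21. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434 (2012)

## A Theoretical Extensions

### A.1 Concave Parts of Approximately Low Rank

Let $f(x)=f_0(x)-\|Px\|^2-\|P'x\|^2$, where $f_0$ has a monotone lifting, $P$ has $r$ rows and $P'$ has arbitrarily many. Use the lifting from the first statement of Proposition 1. Since the same matrix $Y$ satisfies (5) and (6), the proof of Corollary 1 gives

$$v_\ell-v_\infty\le C\big(\varepsilon(r,\ell)D(P)^2+D(P')^2/\ell\big).$$

The slow rate thus applies only to the remainder $P'$.

### A.2 General Polytopes

Let $\mathcal K\subseteq\mathbb R^d$ be the convex hull of the columns of $V\in\mathbb R^{d\times n}$. Let $\varphi(u)$ be a convex quadratic function minus $\|Ru\|^2$, where $R\in\mathbb R^{r\times d}$. Following [17, Appendix A.2], we maximize $\varphi(Vx)$ over $\Delta$.

The linear lifting is $RV$-monotone, and $D(RV)$ is the diameter of $R\mathcal K$. By Corollary 1, level $\ell$ of RLT/SDP for this formulation overestimates $\max_{\mathcal K}\varphi$ by at most $C\varepsilon(r,\ell)\operatorname{diam}(R\mathcal K)^2$. The bound does not depend on the number of vertices of $\mathcal K$.

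### A.3 Nonlinear Constraints

Suppose that (1) has additional constraints $f_i(x)+g_i(x)\ge0$ with concave $g_i$, and that $f$ and all $f_i$ have $P$-monotone liftings for a common $P\in\mathbb R^{r\times n}$. The matrix $Y$ in Theorem 1 depends on these functions only through $P$. Every feasible point of the level-$\ell$ RLT/SDP relaxation can therefore be replaced with a point of $\mathcal M$ that has the same $x$. The objective value decreases by at most $C\varepsilon(r,\ell)D(P)^2$, and each lifted constraint is violated by at most the same amount, regardless of the number of constraints.
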